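\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}_1}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ha}{{\hat\alpha}}
\newcommand{\ta}{{\tilde\alpha}}

\title{A Short Proof of the Oracle Guarantee\\ for Learned Ensembling Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stacked generalization combines black-box learners by training a further model on their predictions. \citet{hasson2023} showed that when this model is selected on a validation set from a finite-dimensional family, its risk is close to that of the best member of the family. Their proof rests on a maximal inequality for shifted empirical processes, which they cite. In this paper, we give a self-contained proof that takes under a page and uses only the exponential series and Jensen's inequality. The main observation is that all of their bounds, for all values of the parameters $\delta$ and $p$, follow from one estimate in which neither parameter appears. The proof also improves the constant in each term.
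\end{abstract}

\section{Introduction}
Stacked generalization \citep{wolpert1992} is a standard way to build an ensemble: several base learners are trained, and a second algorithm learns how to combine their outputs. That algorithm usually has parameters of its own, which are tuned on held-out data. \citet{vanderlaan2007} bounded the cost of such tuning for a finite list of fixed combination rules. Theorem~4.1 of \citet{hasson2023} extends the guarantee to rules that are learned, and to families that are finite-dimensional.

The guarantee compares the risk of the selected rule with $1+2\delta$ times the risk of the oracle, up to a remainder that depends on $\delta>0$ and on an exponent $p\in[1,2]$. In the existing proof, $\delta$ shifts two empirical processes, and $p$ enters through the maximal inequality that controls them. We show that the probabilistic part of the argument needs neither parameter. The reason is that the moment assumption is uniform over the family, so nothing is gained by measuring the fluctuation of each candidate against its own risk.

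We make two contributions:
\begin{enumerate}
\item We prove the theorem, with its three supplementary statements, from first principles (Theorem~\ref{main}). One exponential moment bounds the bias of the selected validation loss, and one line of algebra then introduces $\delta$ and $p$.
\item The same proof lowers the factor $1+2\delta$ to $1+\delta$, divides the main remainder by $8$, and makes the discretization error independent of $\delta$.
\end{enumerate}

Section~\ref{related} compares the argument with earlier ones, and Section~\ref{prelim} fixes notation. The theorem is stated in Section~\ref{sec:main} and proved in full in Section~\ref{sec:proof}. Appendix~\ref{examples}, which the proof does not use, justifies our conventions for reading the statement.

\section{Related Work}\label{related}

\paragraph{Guarantees for Stacked Generalizations}
The only earlier proof of Theorem~\ref{main} that we know is that of \citet{hasson2023}. It has three steps. A variant of Lemma~2.1 of \citet{vandervaart2006} bounds the risk by the suprema of two shifted empirical processes. A net of the index set makes each supremum a finite maximum. Lemma~2.2 of \citet{vandervaart2006}, a maximal inequality derived from Bernstein's tail bound, then controls these maxima. We keep the net and dispense with both lemmas.

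Our route also avoids two slips that affect the constants in that proof. In the proof of their Theorem~A.3, the centering of the empirical process is given the coefficient $n_1^{-1/2}$ rather than $n_1^{1/2}$. In addition, the factor $1+\delta$ that multiplies the process in their Lemma~A.1 is dropped when Theorem~A.3 is applied. The printed constants are nevertheless valid, as we show.

\paragraph{Hold-out Selection}
\citet[Theorem~1]{blanchard2006} give a short proof of a related inequality for finite families with bounded differences, under a margin condition. They apply Bernstein's inequality and a union bound, absorb the deviations into the risks of both the selected candidate and the oracle, and integrate the tail. Exchanging a square-root term for a small multiple of the risk is a standard device, found in their proof, and we use it once. Our argument needs no tail bound, and it allows unbounded losses. Unlike their result and that of \citet{vandervaart2006}, Theorem~\ref{main} does not exploit variance bounds that change from one candidate to the next, and we make no claim about that setting.

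\paragraph{Expected Maxima}
The technique in Lemma~\ref{bias} is classical. Bounding a maximum by a sum inside Jensen's inequality is usually credited to Pisier; see \citet[Section~2.5]{boucheron2013}, and \citet{russo2016} for the interpretation as a selection bias. The power-series estimate is the usual first step towards Bernstein's inequality, and the use of the unbiasedness of a fixed competitor is folklore. What we add is the observation that these elementary steps already give the whole theorem.

\section{Preliminaries and Notation}\label{prelim}
Let $P$ be the distribution of a feature--target pair $(x,y)\in\mathbb{R}^d\times\mathbb{R}^r$. The training set $D_0$ and the validation set $D_1$ are independent IID samples from $P$. We write $n$ for the size of $D_1$ (the $n_1$ of \citet{hasson2023}) and $\PP$ for its empirical distribution. For a loss function $f$ on pairs, $Pf:=\int f\,dP$ is its risk and $\PP f:=\int f\,d\PP$ is its validation loss. The symbol $\EE$ denotes expectation over all the data, and $\EE_1$ denotes expectation over $D_1$ with $D_0$ held fixed. Data-dependent choices are assumed measurable.

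\begin{definition}
Numbers $M>0$ and $v\geq0$ are \emph{Bernstein numbers} for a class of functions if each member $f$ satisfies
\begin{equation}\label{eq:bern}
M^2\,P\Big(e^{|f|/M}-1-\frac{|f|}{M}\Big)\leq\frac v2,
\qquad\text{that is,}\qquad
\sum_{k\geq2}\frac{P|f|^k}{k!\,M^{k-2}}\leq\frac v2 .
\end{equation}
\end{definition}

For a bounded set $\cJ$ in Euclidean space, $N^{\mathrm{int}}(\cJ,\rho)$ is the least number of balls of radius $\rho$, with centers in $\cJ$, that cover $\cJ$.

\section{Main Theorem}\label{sec:main}
Base learners $\eta_1,\dots,\eta_m$ are trained on a part $D_{00}$ of $D_0$. Their predictions on a part $D_{01}$, paired with the true targets, form a dataset $Z$. Each member of a family $\{A_\alpha\}_{\alpha\in\cJ}$ of stacked generalizations is trained on $Z$. Given a real-valued loss $L$, put
\[
f_\alpha(x,y):=L\Big(A_\alpha(Z)\big(\eta_1(D_{00})(x),\dots,\eta_m(D_{00})(x)\big),\,y\Big).
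\]
Let $\cF$ be the class of all functions that arise in this way, and let $(M,v)$ be Bernstein numbers for it. (They may also depend on $D_0$; see Remark~\ref{general}.)

Risks are taken to be nonnegative: $Pf\geq0$ for $f\in\cF$. This is implicit in the original statement, which involves fractional powers of $Pf$ and is false without it (Appendix~\ref{examples}). The losses themselves may take either sign.

\begin{theorem}\label{main}
Suppose that $\cJ$ is a bounded subset of a finite-dimensional Euclidean space, and that $\|f_\alpha-f_\beta\|_\infty\leq\ell\|\alpha-\beta\|$ for all $\alpha,\beta\in\cJ$ and all $D_0$. Fix $\delta>0$, $1\leq p\leq2$ and $\varepsilon=\varepsilon_n>0$, and set
\[
H:=\log\big(1+N^{\mathrm{int}}(\cJ,\varepsilon/\ell)\big),\qquad
B_f:=16H\left(\frac Mn+\Big(\frac{v}{n\,(\delta Pf)^{2-p}}\Big)^{1/p}\right).
\]
Here $(\delta Pf)^0=1$, and $B_f=\infty$ if $Pf=0$ and $p<2$. For an index $\ha\in\cJ$, possibly depending on the data, let $W_\ha:=\{\alpha\in\cJ\mid\PP f_\ha\leq\PP f_\alpha\}$. Then
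\begin{equation}\label{eq:orig}
\EE(Pf_\ha)\leq(1+2\delta)\inf_{\ta\in W_\ha}\EE(Pf_\ta)+\sup_{f\in\cF}B_f+2\Big(1+\delta+\frac1n\Big)\varepsilon,
\end{equation}
where the infimum runs over the indices that lie in $W_\ha$ almost surely. More strongly,
\begin{equation}\label{eq:strong}
\EE(Pf_\ha)\leq(1+\delta)\,\EE(Pf_\ta)+\frac18\sup_{f\in\cF}B_f+2\varepsilon
\end{equation}
for any data-dependent indices $\ha,\ta$ such that $\ta\in W_\ha$ almost surely and at least one of the two is a function of $D_0$ alone. Furthermore:
\begin{enumerate}
\item If $\varepsilon=n^{-1/2-\epsilon}$ with $\epsilon>0$, then the last term of \eqref{eq:orig} is $O(n^{-1/2-\epsilon})$ and $H=O(\log n)$. If moreover $p=2$ or $\inf_{f\in\cF}Pf\geq c>0$, then $\sup_{f\in\cF}B_f=O(n^{-1/p}\log n)$.
\item The base learners may be added to the candidates, and their losses to $\cF$, at the cost of adding $m$ inside the logarithm in $H$.
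\item If $\cJ$ is finite, one may take $H=\log(1+|\cJ|)$ and delete the terms containing $\varepsilon$.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:orig} and items 1--3 are Theorem~4.1 of \citet{hasson2023}. That statement leaves the randomness of $W_\ha$ implicit, so we spell out what is covered.
\begin{enumerate}
\item If $\ha$ minimizes the validation loss, then $W_\ha=\cJ$ and \eqref{eq:orig} is the comparison with the oracle. In \eqref{eq:strong} the oracle may even depend on $D_0$.
\item If $\ha$ is a fixed index, then \eqref{eq:strong} allows any data-dependent choice of $\ta$ from the random set $W_\ha$.
\item If both indices depend on $D_1$, our proof applies with the errors doubled (Remark~\ref{both}). In that generality the coefficient of $\varepsilon$ in \eqref{eq:orig} would be false (Appendix~\ref{examples}).
\end{enumerate}

\section{Reduction to Selection Bias}\label{sec:proof}
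The validation loss of a fixed function is an unbiased estimate of its risk. All we need is a bound on the bias that appears when the function is chosen after seeing $D_1$.

\begin{lemma}\label{bias}
Let $H>0$ and $\varepsilon\geq0$. Let $\cG$ be a set of at most $e^H$ functions, not depending on $D_1$, with Bernstein numbers $(M,v)$. Let $\hat f$ be a function that may depend on $D_1$ and always satisfies $\min_{g\in\cG}\|\hat f-g\|_\infty\leq\varepsilon$. Then
\[
\big|\EE_1(P-\PP)\hat f\,\big|\leq\Delta+2\varepsilon,\qquad\text{where}\quad
\Delta:=\frac{MH}{n}+\sqrt{\frac{2vH}{n}} .
\]
\end{lemma}

We first deduce the theorem and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $D_0$, and let $\cG$ consist of the losses $f_\alpha$ at the centers of a minimal internal $\varepsilon/\ell$-cover of $\cJ$. By the Lipschitz assumption, every $f_\alpha$ is within $\varepsilon$ of $\cG$. For $\ha,\ta$ as in \eqref{eq:strong} we have $\PP f_\ha\leq\PP f_\ta$, so
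\begin{equation}\label{eq:basic}
Pf_\ha-Pf_\ta\leq(P-\PP)f_\ha-(P-\PP)f_\ta .
\end{equation}
One term on the right has mean zero, because its index does not depend on $D_1$. Lemma~\ref{bias} bounds the mean of the other. Hence
\begin{equation}\label{eq:free}
\EE_1(Pf_\ha)\leq\EE_1(Pf_\ta)+\Delta+2\varepsilon .
\end{equation}
We now introduce $\delta$ and $p$. We may assume that $\sup_fB_f<\infty$. For $f\in\cF$, put $a:=\delta Pf$ and $b:=(v/(na^{2-p}))^{1/p}$. Since $2H\geq2\log2>1$ and $1\leq p\leq2$,
\[
\frac{2vH}{n}=2H\,b^p\,a^{2-p}\leq(2Hb)^p\,a^{2-p}\leq(a+2Hb)^2 .
\]
Therefore $\Delta\leq a+2Hb+MH/n\leq\delta Pf+B_f/8$. Use this in \eqref{eq:free} with $f=f_\ta$ and average over $D_0$. This gives \eqref{eq:strong}. Taking the infimum over constant $\ta$ gives \eqref{eq:orig}.

For item~2, add the $m$ losses of the base learners to $\cG$. For item~3, take $\cG=\{f_\alpha\}_{\alpha\in\cJ}$ and $\varepsilon=0$. For item~1, enclose $\cJ\subset\mathbb{R}^s$ in a cube of side $K$, and cut it into $\lceil K\sqrt s\,\ell/\varepsilon\rceil^s$ cubes of diameter at most $\varepsilon/\ell$. Choosing a point of $\cJ$ in each small cube that meets $\cJ$ gives an internal cover, so $H=O(\log n)$. The stated rates then follow from the definition of $B_f$ and $1/n\leq n^{-1/p}$.
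\end{proof}

\begin{proof}[Proof of Lemma~\ref{bias}]
Let $g\in\cG$ and $0<t\leq1/M$. Since $t^k\leq t^2/M^{k-2}$ for $k\geq2$, condition \eqref{eq:bern} gives
\[
Pe^{-tg}\leq1-tPg+\sum_{k\geq2}\frac{t^kP|g|^k}{k!}\leq1-tPg+\frac{t^2v}{2}\leq e^{-tPg+t^2v/2}.
\]
By independence, $\EE_1e^{nt(P-\PP)g}=(e^{tPg}Pe^{-tg})^n\leq e^{nt^2v/2}$. For every $D_1$ there is some $g\in\cG$ with $(P-\PP)\hat f-2\varepsilon\leq(P-\PP)g$. Thus, by Jensen's inequality,
\[
\exp\Big(nt\big(\EE_1(P-\PP)\hat f-2\varepsilon\big)\Big)\leq\EE_1\sum_{g\in\cG}e^{nt(P-\PP)g}\leq e^{H+nt^2v/2}.
\]
Take logarithms and choose $1/t=M+\sqrt{nv/(2H)}$ to obtain
\[
\EE_1(P-\PP)\hat f-2\varepsilon\leq\frac{H}{nt}+\frac{tv}{2}\leq\Delta .
\]
The same argument applies to $-\hat f$ and $-\cG$.
\end{proof}

\begin{remark}\label{general}
The proof holds $D_0$ fixed until the final averaging. If $\cF$, $M$ and $v$ are defined separately for each $D_0$, the bounds therefore hold conditionally on $D_0$, and unconditionally with $\EE(\sup_fB_f)$ as the remainder. The proof also never uses how $f_\alpha$ is computed from $D_0$. It thus covers arbitrary order-dependent algorithms, which is Theorem~5.1 of \citet{hasson2023}.
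\end{remark}

\begin{remark}\label{both}
If both $\ha$ and $\ta\in W_\ha$ depend on $D_1$, apply Lemma~\ref{bias} to both terms on the right of \eqref{eq:basic}. The result is
\[
\EE(Pf_\ha)\leq(1+2\delta)\,\EE(Pf_\ta)+\tfrac14\sup_{f\in\cF}B_f+4\varepsilon ,
\]
and the last term can again be deleted for finite $\cJ$, as in item~3.
\end{remark}

\section{Conclusion}
We have derived the guarantee of \citet{hasson2023} from the single estimate \eqref{eq:free}, whose proof needs one exponential moment and one application of Jensen's inequality. That estimate has leading constant one and implies the original bound for every $\delta$ and $p$. When the Bernstein numbers are shared by the whole family, shifted empirical processes and tail inequalities are therefore unnecessary.

\appendix
\section{Omitted Examples}\label{examples}
We show that \eqref{eq:orig} fails under the three readings that Section~\ref{sec:main} sets aside. Throughout, $p=2$, $\delta=1/4$ and $n\to\infty$. All losses satisfy $|f|\leq2$, so $(M,v)=(1,9)$ are Bernstein numbers. All covering numbers are at most $2$, so $\sup_fB_f\to0$. Each example is an instance of stacking: take one base learner that returns its scalar input, $L(z,y)=z$, and $A_\alpha(Z)$ equal to the desired function of $x$.

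\paragraph{Negative risks.}
Take a single candidate with loss $f\equiv-1$, and let $\varepsilon=1/n$. Then \eqref{eq:orig} would say $-1\leq-3/2+o(1)$.

\paragraph{A separate bound for each realization of $W_\ha$.}
Let $\cJ=\{0,1\}$, $\ha=0$ and $\varepsilon=1/n$. Let $f_0\equiv1$, and let $f_1$ be the indicator of a set of probability $1/2$. With probability $2^{-n}>0$ we have $1\in W_\ha$. On that event \eqref{eq:orig} would say $1\leq3/4+o(1)$.

\paragraph{Two indices that both depend on $D_1$.}
Let $x$ be uniform on $\Omega=\{1,\dots,n^2\}$, and take orthonormal vectors $u$ and $e_S$, one for each $S\subseteq\Omega$. For $i\in\{0,1\}$, let $\cJ$ contain the index $2iu$, with constant loss $i+\frac12$, and the indices $2iu+e_S/\sqrt2$, with losses $i+\mathbf 1_S$.

Two distinct indices with the same $i$ are at distance $1$ or $1/\sqrt2$, and their losses differ by at most $1$ or $1/2$, respectively. Indices with different $i$ are at distance at least $2$, and their losses differ by at most $2$. Hence we may take $\ell=1$. For $\varepsilon=3/4$, the balls centered at $0$ and $2u$ cover $\cJ$.

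Now let $S$ be the set of features that occur in $D_1$, and choose the indices with $f_\ha=1+\mathbf 1_{\Omega\setminus S}$ and $f_\ta=\mathbf 1_S$. Both have validation loss $1$, so $\ta\in W_\ha$. However, $Pf_\ha\geq2-1/n$ and $Pf_\ta\leq1/n$. With this competitor the left side of \eqref{eq:orig} tends to $2$, while the right side tends to $2\cdot\frac54\cdot\frac34=\frac{15}{8}$.

\end{document}
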